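\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ebar}{\overline{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{\LARGE \bf
Optimal Coverage Error of Cooperative Diffusive Swarms under \\
Diffusion, Advection, and Reaction Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we determine how accurately $N$ diffusing robots with bounded control inputs can be kept distributed in proportion to a positive Lipschitz field. The domain is a box or a smooth bounded region of dimension $d\le 3$. The error is the long-run mean $L^1$ distance between the swarm and the target after both are smoothed at a small scale $r$, with $n=Nr^d\ge1$. Robots that sample the target independently have an error of order $n^{-1/2}$. We prove that, when the controlled input has sufficient range, the optimal error of a cooperating swarm has order $n^{-1}$ under diffusion control, $\min\{n^{-1/2},(rn)^{-1}\}$ under advection control, and $\min\{n^{-1/2},(rn)^{-2/3}\}$ under reaction (stop-and-go) control with a sufficiently small restart rate. The lower bounds hold for all causal controllers. Our controllers for advection and reaction are centralized. The best of the three rates is attained by a rule in which each robot selects one of two diffusivities by comparing its local crowding with a threshold, provided that the ratio of the diffusivities exceeds the contrast of the field. This rule reaches its final accuracy in a time that is independent of $N$, $r$, and the initial positions. As a consequence, one snapshot of the whole swarm estimates the normalized field at a rate that is impossible with independent samples.
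\end{abstract}

\section{INTRODUCTION}

Stochastic coverage strategies distribute robots according to a target density without assigning a position to any of them. They demand less of the robots than deterministic deployment methods \cite{cortes}, and they keep the robots exploring. The price is that a finite swarm fluctuates around its target. In this work, we ask how much of this price is unavoidable, and which control input is best suited to reducing it.

Our starting point is the work of Elamvazhuthi, Adams, and Berman \cite{eab}. They showed that robots whose diffusivity is inversely proportional to the local value of a field converge in law to the normalized field. They also proposed strategies based on advection and on reaction, that is, on switching between motion and rest. They left open both the comparison of the three strategies and the design of cooperative behaviors. Each of the three inputs can produce the target density in the mean, so we compare them by the fluctuations of the finite swarm.

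For independent robots, these fluctuations are well understood. Error bounds are given in \cite{zhang}. In \cite{anderson}, coverage is measured by the $L^1$ error of the smoothed swarm density, with independent sampling as the benchmark for stochastic controllers. If the smoothing scale is $r$ and $n=Nr^d$ is the number of robots per resolution cell, then the random part of this error has order $n^{-1/2}$ \cite{devroye}. Many feedback laws that depend on the swarm density have been developed \cite{eren,zheng,eb,emerick}. Their analysis mainly concerns the mean-field model, and \cite{transfer} transfers local stabilization of such a model to finitely many agents. It is also known that feedback can reduce the population variance on a finite set of sites \cite{mather}, and mean-square errors down to order $N^{-2}$ are reported for a patch model in \cite{hindes}. Limits on the suppression of fluctuations are known for birth-and-death processes \cite{lestas}. We are not aware of matching upper and lower bounds for swarms that diffuse in continuous space.

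We obtain such bounds for all three inputs, jointly in $N$ and $r$, for positive Lipschitz fields in dimension at most three. Under the conditions on the input ranges in Theorem \ref{thm:main}, the optimal errors have the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
Controlled input & Optimal error\\
\hline
Diffusion & $n^{-1}$\\
Advection & $\min\{n^{-1/2},(rn)^{-1}\}$\\
Reaction & $\min\{n^{-1/2},(rn)^{-2/3}\}$\\
\hline
\end{tabular}
\end{center}
Thus, cooperation through the diffusivity squares the error of independent sampling. Advection improves on independent sampling only when $n\gg r^{-2}$, and reaction only when $n\gg r^{-4}$. The rate $n^{-1}$ is attained by an arbitrarily small fixed modulation of the law in \cite{eab}, in which a robot moves slightly faster when it is crowded and slightly slower when it is not. The robots do not steer, and they need neither global positions nor gradients. A central controller with all three bounded inputs and full state information can improve on this rule by at most a constant factor.

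In addition to coverage, we consider field estimation from one snapshot of the whole swarm. Cooperation improves the rate for Lipschitz fields from $N^{-1/(d+2)}$ to $N^{-1/(d+1)}$.

Since the errors of interest lie below the scale of the central limit theorem, we work directly with the finite system. The Lyapunov function is a regularized $H^{-1}$ norm, as in the modulated energy method \cite{serfaty}. Choosing the sign of an input so as to decrease such a function is familiar from scalar stochastic control \cite{benes}, and a related idea is used in online discrepancy minimization \cite{dwivedi}. The main difficulty is that the inputs act only where robots are located, and the feedback itself may leave gaps between the robots. We resolve this with a sampling inequality that holds for every configuration. It combines local polynomial approximation, as used for scattered data \cite{nww}, with a stopping argument of Calder\'on--Zygmund type.

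\section{PROBLEM FORMULATION}

Let $\Omega\subset\mathbb{R}^d$, $d\le3$, be a rectangular box or a bounded connected open set with smooth boundary, scaled to have volume one. The field $F:\bar\Omega\to(0,\infty)$ is Lipschitz, and the target density is $\rho=F/\int_\Omega F$.

We use the agent model of \cite{eab}, but allow the agents to cooperate. Agent $i\in\{1,\dots,N\}$ has position $X_i\in\bar\Omega$ and is either {\it active} ($Y_i=1$) or {\it passive} ($Y_i=0$). It moves according to
\begin{equation}\label{eq:sde}
dX_i=Y_i\big(b_i\,dt+\sqrt{2a_i}\,dW_i\big)+d\psi_i ,
\end{equation}
where the $W_i$ are independent Wiener processes and $\psi_i$ enforces normal reflection at $\partial\Omega$. An active agent stops at rate $H_i$, and a passive agent restarts at a fixed rate $k>0$. The switches are driven by independent Poisson random measures. All agents start in the active state, at arbitrary positions.

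A strategy is {\it admissible} if its inputs are predictable and satisfy
\begin{equation}\label{eq:bounds}
0<a_-\le a_i\le a_+,\quad |b_i|\le B,\quad 0\le H_i\le \bar H .
\end{equation}
The inputs may depend on $F$ and on the entire history of the swarm. Setting $a_-=a_+$, $B=0$, or $\bar H=0$ disables diffusion, advection, or reaction control, respectively.

Let $\mu_t=\frac1N\sum_i\delta_{X_i(t)}$ and $\eta_t=\mu_t-\rho$, and let $(P_t)_{t\ge0}$ be the Neumann heat semigroup on $\Omega$. For a resolution $r>0$, we set
\begin{equation}
h=r^2,\quad n=Nr^d,\quad \err(t)=\|P_h\eta_t\|_{L^1(\Omega)} .
\end{equation}
This is the Gaussian blob error of \cite{anderson}, except that the blobs are reflected at the boundary and the target is smoothed as well. Smoothing the target removes a deterministic bias of size $O(r)$. For a nonnegative process $f$, we write
\[
\Ebar f=\limsup_{T\to\infty}\frac1T\int_0^T\E f(t)\,dt .
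\]

\begin{problem}\label{pr:opt}
For each of the three inputs, determine the order in $N$ and $r$ of the optimal error $J=\inf\Ebar\err$, where the infimum is over admissible strategies.
\end{problem}

\begin{problem}\label{pr:local}
Determine whether the best of these orders can be attained using local measurements, within a time that does not depend on $N$, $r$, or the initial positions.
\end{problem}

Throughout, we assume that $n\ge1$ and $r\le r_0$. The positive constants $r_0$, $c$, and $C$ may depend on $\Omega$, $F$, and the fixed parameters of the model and of the control law. They never depend on $N$, $r$, or the initial positions. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{PRELIMINARIES}

Let $A=-\Delta$ be the Neumann Laplacian, with orthonormal eigenfunctions $\varphi_j$ and eigenvalues $0=\lambda_0<\lambda_1\le\cdots$, where $\varphi_0=1$. We denote the $L^2$ norm and inner product by $\|\cdot\|$ and $(\cdot,\cdot)$, and the $L^p$ norm by $\|\cdot\|_p$.

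We recall some standard facts about the kernel $p_t$ of $P_t$; see \cite{eidelman}, or use reflections in the case of a box. For $0<t\le1$ and each integer $l\ge0$,
\begin{equation}\label{eq:gauss}
|A^lp_t|+\sqrt t\,|\nabla A^lp_t|\le C_l\,t^{-l-d/2}e^{-c|x-y|^2/t}.
\end{equation}
For $t\ge1$, we have $p_t\ge c$, and $p_t-1$ and its derivatives decay exponentially in $t$. On compact subsets of $\Omega\times\Omega$, the functions $p_t$ and $\nabla p_t$ differ from their free-space counterparts by $O(1)$ as $t\to0$. We also use elliptic regularity: $\|f\|_{H^{2+l}}\le C(\|Af\|_{H^l}+\|f\|)$ for $f\in\mathcal D(A)$ and $l=0,1$. Since $d\le3$, we have $\mathcal D(A)\subset H^2(\Omega)\subset C^{1/2}(\bar\Omega)$.

\begin{definition}\label{def:pot}
Let $Q=(1+hA)^{-1}$ and $g_j=(1+h\lambda_j)^{-2}$. For a finite signed measure $\eta$ on $\bar\Omega$, write $\hat\eta_j=\int\varphi_j\,d\eta$. If $\hat\eta_0=0$, we define the \textbf{potentials}
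\[
z=Q\eta,\qquad v=Q^2\eta,\qquad u=A^{-1}v,
\]
and the \textbf{energy} and \textbf{dissipation}
\[
\cE=\sum_{j\ge1}\frac{g_j}{\lambda_j}\hat\eta_j^2,\qquad \cG=\|v\|_1+\|z\|^2 .
\]
Unless stated otherwise, $\eta=\mu_t-\rho$.
\end{definition}

By duality with the embedding above, $z$ belongs to $L^2$ and depends continuously on the positions of the agents. Moreover,
\begin{gather}
\int f\,d\eta=((1+hA)f,z)\qquad\forall f\in\mathcal D(A),\label{eq:dual}\\
\|v\|+r\|\nabla v\|+h\|\nabla^2v\|\le C\|z\| .\label{eq:reg}
\end{gather}
In particular, $\int v\,d\eta=\|z\|^2$. Also, $\|v\|_1\le\|z\|$. The kernel of $Q^2$ is
\[
K(x,y)=\int_0^\infty te^{-t}p_{ht}(x,y)\,dt .
\]
It is positive and has integral one in each variable. By \eqref{eq:gauss} and $d\le3$, it is localized at scale $r$:
\begin{equation}\label{eq:K}
K(x,y)\le Cr^{-d}e^{-c|x-y|/r}.
\end{equation}

\begin{lemma}\label{lem:basic}
The following estimates hold.
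\begin{enumerate}
\item[(a)] On $\bar\Omega$, $\sum_{j\ge0} g_j\varphi_j^2+\sum_{j\ge1}g_j|\nabla\varphi_j|^2/\lambda_j\le Cr^{-d}$.
\item[(b)] $\|P_h\eta\|_1\le C\min\{\|v\|_1,\ r^{-1}\|\nabla u\|_1\}$.
\item[(c)] If $|\eta|(\bar\Omega)\le2$, then $\cE\le C\min\{\cG^{6/5},\cG^{3/5}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first sum is $K(x,x)$. For the second, the kernel bounds give
\[
\sum_je^{-t\lambda_j}|\nabla\varphi_j(x)|^2=\|\nabla_xp_{t/2}(x,\cdot)\|^2\le Ct^{-1-d/2}
\]
for all $t>0$. In addition, $g_j/\lambda_j\le C\int_0^\infty\min\{1,t/h\}^2e^{-t\lambda_j}dt$, as is seen by restricting the integral to $[1/\lambda_j,2/\lambda_j]$. The claim follows, since $\int_0^\infty\min\{1,t/h\}^2t^{-1-d/2}dt=Ch^{-d/2}$ for $d<4$.

(b) We have $P_h\eta=(1+hA)^2P_hv$, and this operator is bounded on $L^1$ uniformly in $h$ by \eqref{eq:gauss}. If $|f|\le1$, then
\[
(f,P_h\eta)=(\nabla(1+hA)^2P_hf,\nabla u)\le Cr^{-1}\|\nabla u\|_1 .
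\]

(c) For $L\ge1$ and a finite measure $\nu$,
\[
\sum_{\lambda_j\le L}\hat\nu_j^2\le e^2\|P_{1/L}\nu\|^2\le CL^{3/2}|\nu|(\bar\Omega)^2 .
\]
Now $\cE=\sum_{j\ge1}\hat z_j^2/\lambda_j$, and $|\hat z_j|\le\min\{2L|\hat v_j|,|\hat\eta_j|\}$ when $\lambda_j\le L$. Hence
\[
\cE\le C\min\{L^4\cG^2,L^{3/2}\}+\cG/L .
\]
Take $L=\cG^{-1/5}$ if $0<\cG\le1$, and $L=\cG^{2/5}$ if $\cG>1$.
\end{proof}

\begin{lemma}\label{lem:energy}
Under an admissible strategy with all $H_i=0$,
\begin{equation}\label{eq:energy}
d\cE=\frac2N\sum_i\big(b_i\cdot\nabla u-a_iv\big)(X_i)\,dt+\Gamma\,dt+dM,
\end{equation}
where $0\le\Gamma\le C/n$ and $M$ is a continuous martingale with $d[M]\le Cn^{-1}\cE\,dt$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to a partial sum of $\cE$. The reflection terms vanish by the Neumann condition. The partial sums of $v$ converge uniformly, since $v\in\mathcal D(A)$. By Lemma \ref{lem:basic}(a) and the Cauchy--Schwarz inequality, so do those of $\nabla u$, and $|\nabla u|^2\le Cr^{-d}\cE$. All these sums are bounded independently of the configuration, so dominated convergence gives \eqref{eq:energy} with
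\begin{align*}
\Gamma&=\frac2{N^2}\sum_ia_i\sum_{j\ge1}\frac{g_j}{\lambda_j}|\nabla\varphi_j(X_i)|^2,\\
d[M]&=\frac8{N^2}\sum_ia_i|\nabla u(X_i)|^2dt .
\end{align*}
The stated bounds follow.
\end{proof}

\section{ANALYSIS}

In this section, we solve Problem \ref{pr:opt} (Theorem \ref{thm:main}) and Problem \ref{pr:local} (Theorem \ref{thm:diff}). We first prove one lower bound that covers all three inputs, and then construct a strategy that matches it for each input.

\subsection{Lower Bound}

The proof compares the noise that enters the swarm during a short time interval with the largest correction that the inputs can make during the same interval.

\begin{theorem}\label{thm:lower}
For every admissible strategy and every $t_0\ge0$,
\begin{multline*}
\int_{t_0}^{t_0+1}\E\err(t)\,dt\\
\ge c\min\Big\{\frac1{\sqrt n},\ \frac1{(a_+-a_-+Br)n},\ \frac1{(rn)^{2/3}}\Big\},
\end{multline*}
with the convention $1/0=\infty$.
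\end{theorem}
\begin{proof}
Put $\epsilon=a_+-a_-+Br$. Fix $\theta\in(0,1]$, $\tau=\theta h$, and $t\ge\tau$. For $s\in[t-\tau,t]$, let $q_s=p_{h+a_-(t-s)}$ and
\[
\Phi_s(x)=\frac1N\sum_i\big[Y_iq_s(x,X_i)+(1-Y_i)p_h(x,X_i)\big],
\]
where $X_i$ and $Y_i$ are evaluated at time $s$. Then $\Phi_t=P_h\mu_t$. Since passive agents do not move, It\^o's formula gives $\Phi_t=\Phi_{t-\tau}+\mathcal M+\mathcal R$, where
\begin{align*}
\mathcal M&=\frac1N\sum_i\int Y_i\sqrt{2a_i}\,\nabla q_s\cdot dW_i,\\
\mathcal R&=\frac1N\sum_i\int Y_i\big[(a_i-a_-)\Delta q_s+b_i\cdot\nabla q_s\big]ds\\
&\quad+\frac1N\sum_i\int(q_s-p_h)\,dY_i .
\end{align*}
The integrals are over $(t-\tau,t]$, and the kernels are evaluated at $(x,X_i)$ and differentiated in the second variable. By \eqref{eq:gauss}, the $L^1(dx)$ norms of $\Delta q_s$, $\nabla q_s$, and $q_s-p_h$ are at most $C/h$, $C/r$, and $C\theta$. Each agent switches at most $(\bar H+k)\tau$ times in expectation. Therefore,
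\[
\E\|\mathcal R\|_1\le C(\epsilon\theta+h\theta^2).
\]

The variable $Z=\Phi_{t-\tau}(x)-P_h\rho(x)$ is known at time $t-\tau$. Jensen's inequality gives $\E|Z|\le\E|Z+\mathcal M(x)|$, and hence $\E|\mathcal M(x)|\le2\E|Z+\mathcal M(x)|$. It follows that
\begin{equation}\label{eq:low1}
\E\err(t)\ge\tfrac12\E\|\mathcal M\|_1-C(\epsilon\theta+h\theta^2).
\end{equation}

It remains to bound $\mathcal M$ from below. Let $p_*=k/(k+\bar H)$. Since $\frac d{ds}\E Y_i\ge k-(k+\bar H)\E Y_i$, we have $\E Y_i\ge p_*$ at all times. Let $\Omega_\delta$ be the set of points of $\bar\Omega$ within distance $\delta$ of $\partial\Omega$, and fix $\delta$ such that $2\|\rho\|_\infty|\Omega_{2\delta}|\le p_*/2$. For small $r$, \eqref{eq:gauss} gives
\[
\mu_s(\Omega_\delta)\le2\int_{\Omega_{2\delta}}P_h\mu_s\le p_*/2+2\err(s).
\]
Let $I_s$ be the set of active agents outside $\Omega_\delta$, and define
\[
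\chi_s(x)=n^{-1}\#\{i\in I_s:\ r\le|x-X_i|\le2r\}.
\]
Then $\E\int\chi_s\,dx\ge c-C\E\err(s)$. For each agent counted in $\chi_s(x)$, comparison with the free-space kernel gives
\[
p_h(x,X_i)\ge cr^{-d},\qquad|\nabla q_s(x,X_i)|\ge cr^{-d-1}.
\]
The first inequality implies $\chi_s\le CP_h\mu_s\le C_1+C|P_h\eta_s|$, so
\[
\sqrt{\chi_s}\ge C_1^{-1/2}\min\{\chi_s,C_1\}\ge c\chi_s-C|P_h\eta_s| .
\]
The second implies that the quadratic variation of $\mathcal M(x)$ is at least $c(nh)^{-1}\int\chi_s(x)\,ds$. By the Burkholder--Davis--Gundy inequality and the concavity of the square root,
\begin{align*}
\E\|\mathcal M\|_1&\ge c\sqrt{\theta/n}\ \frac1\tau\int_{t-\tau}^t\E\int_\Omega\sqrt{\chi_s}\,dx\,ds\\
&\ge c\sqrt{\theta/n}-\frac C\tau\int_{t-\tau}^t\E\err(s)\,ds ,
\end{align*}
where we used $\theta/n\le1$. Insert this in \eqref{eq:low1} and integrate over $t\in[t_0+\frac12,t_0+1]$. We obtain
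\[
\int_{t_0}^{t_0+1}\E\err(t)\,dt\ge c\sqrt{\theta/n}-C(\epsilon\theta+h\theta^2).
\]
Choose $\theta=c'\min\{1,(n\epsilon^2)^{-1},(nh^2)^{-1/3}\}$. For a small constant $c'$, the negative terms are at most half of the positive one, and the result follows.
\end{proof}

\begin{remark}
The bound is caused by the motion of the agents, and not by their discreteness. For a constant field on the unit cube, motionless agents at the centers of a regular grid have error at most $C\exp(-4\pi^2n^{2/d})$, as the cosine expansion shows.
\end{remark}

\subsection{A Sampling Inequality}

The energy balance \eqref{eq:energy} involves the potentials only at the positions of the agents. The next lemma converts such information into an $L^1$ bound on the whole domain. We write $w_\pm=\max\{\pm w,0\}$.

\begin{lemma}\label{lem:samp}
Fix $\theta,\delta>0$. Let $\alpha\ge0$ be a finitely supported measure on $\bar\Omega$, and let $z\in L^2(\Omega)$ be any function such that
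\begin{equation}\label{eq:minor}
\alpha\ge\theta+(1-h\Delta)z
\end{equation}
in the sense of distributions on $\Omega$. Then there is a set $S\subset\Omega$ with $|S|\le C\|z\|^2$ such that, for every $w\in H^2(\Omega)$,
\begin{multline}\label{eq:samp}
\int_\Omega w_+\,dx\le C\int w_+\,d\alpha+\delta\|w\|_1\\
+Ch\|\nabla^2w\|\,\|z\|+\int_S|w|\,dx .
\end{multline}
The constant $C$ depends only on $\Omega$, $\theta$, and $\delta$.
\end{lemma}
\begin{proof}
For $x\in\Omega$ and $\ell\le r$, let $U=U(x,\ell)$ be the intersection of $\Omega$ with the open ball of center $x$ and radius $\ell$. For $r_0$ small, $U$ is star-shaped with respect to every point of a ball $D\subset U$ of radius $c\ell$. By the Bramble--Hilbert estimate \cite[Ch.~4]{brenner}, there is an affine function $L$ with
\[
\sup_U|w-L|\le\Theta:=C_0\ell^{2-d/2}\|\nabla^2w\|_{L^2(U)} .
\]
Here and below, $C_0$ depends only on $\Omega$. Since $L$ is affine, $\ell|\nabla L|\le C_0\ell^{-d}\int_D|L|$.

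Fix $\beta\in(0,1)$, to be chosen at the end. For $y\in U$, the ball $D_y=y+\beta(D-y)$ lies in $U$ and within distance $2\beta\ell$ of $y$. Thus, for all $y'\in D_y$,
\begin{equation}\label{eq:osc}
w_+(y)\le w_+(y')+C_0\beta\ell^{-d}\int_U|w|+C_0\Theta .
\end{equation}
Testing \eqref{eq:minor} with a bump function on $D_y$, and using $\ell^2\le h$, we find that
\[
\alpha(D_y)\ge c_\beta\theta\ell^d-C_\beta h\ell^{d/2-2}\|z\|_{L^2(U)} .
\]
Let $c_*=c_\beta\theta/(2C_\beta)$, and call the pair $(x,\ell)$ {\it good} if
\begin{equation}\label{eq:good}
h\|z\|_{L^2(U)}\le c_*\ell^{2+d/2}.
\end{equation}
For a good pair, $\alpha(D_y)\ge c_\beta\theta\ell^d/2$ for all $y\in U$. Averaging \eqref{eq:osc} in $y'$ with respect to $\alpha$, and integrating in $y$, gives
\begin{multline}\label{eq:local}
\int_Uw_+\le C\int_Uw_+\,d\alpha+C_0\beta\int_U|w|\\
+C_0\ell^{2+d/2}\|\nabla^2w\|_{L^2(U)} .
\end{multline}

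Let $S$ be the set of $x$ for which $(x,r)$ is not good. On $S$, we have $\|z\|_{L^2(U(x,r))}^2>c_*^2r^d$, so Fubini's theorem gives $|S|\le C\|z\|^2$.

Now let $x\notin S\cup\operatorname{supp}\alpha$. For small $\ell$, we have $\alpha(U)=0$, so $(x,\ell)$ is not good. By continuity, there is a radius $\ell(x)\le r$ at which \eqref{eq:good} is an equality. At this radius, \eqref{eq:local} holds, and its last term is at most $Ch\|z\|_{L^2(U)}\|\nabla^2w\|_{L^2(U)}$. By the Besicovitch covering theorem, countably many of the sets $U(x,\ell(x))$ cover $\Omega\setminus S$ up to a null set, with overlap at most a dimensional constant $C_d$. Sum \eqref{eq:local} over these sets, apply the Cauchy--Schwarz inequality, and choose $\beta$ such that $C_0C_d\beta\le\delta$.
\end{proof}

The empirical measure satisfies $\mu=\rho+(1-h\Delta)z$, so \eqref{eq:minor} holds with $\alpha=\mu$ and $\theta=\min\rho$. Apply the lemma to $v$ and $-v$ with $\delta=1/4$. Using \eqref{eq:reg} and $\int_S|v|\le|S|^{1/2}\|v\|$, we obtain
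\begin{equation}\label{eq:sampv}
\|v\|_1\le C\int|v|\,d\mu+C\|z\|^2
\end{equation}
for every configuration of the agents.

\subsection{Diffusion-Based Coverage}

Here $b_i=0$ and $H_i=0$. Each agent measures its {\it crowding ratio}
\begin{equation}\label{eq:ratio}
s_i=\frac{N^{-1}\sum_jK(X_i,X_j)}{\int_\Omega K(X_i,y)F(y)\,dy}.
\end{equation}
By \eqref{eq:K}, this is a weighted count of nearby agents divided by a local average of the field. The agent compares $s_i$ with a threshold $s^*$, for which we allow two choices:
\[
s^*=\Big(\int_\Omega F\Big)^{-1}\qquad\text{or}\qquad s^*=\frac1N\sum_js_j .
\]
The first requires only that the constant $N/\int_\Omega F$ be known in advance. The second requires that one number be broadcast, but the agents need not know $N$ or $\int_\Omega F$.

Fix $\kappa>0$ and $\gamma\in(0,1)$, and let $\zeta\ge0$ be a tolerance. We consider any admissible inputs that obey
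\begin{equation}\label{eq:rule}
\begin{aligned}
a_i&\ge(1+\gamma)\kappa/F(X_i)&&\text{if }s_i>(1+\zeta)s^*,\\
a_i&\le(1-\gamma)\kappa/F(X_i)&&\text{if }s_i<(1-\zeta)s^* .
\end{aligned}
\end{equation}
One example is $a_i=(1\pm\gamma)\kappa/F(X_i)$, a modulation of the law in \cite{eab}. Another is $a_i=a_\pm$, which satisfies \eqref{eq:rule} for suitable $\kappa$ and $\gamma$ whenever
\begin{equation}\label{eq:contrast}
a_+/a_->\max F/\min F .
\end{equation}
For $\zeta>0$, the closed loop can be constructed by hysteresis: an agent keeps its current choice until $s_i/s^*$ reaches the opposite end of $[1-\zeta,1+\zeta]$. Since $s_i/s^*$ is a continuous function of the positions, the switching times do not accumulate.

\begin{proposition}\label{prop:diss}
There is a constant $\zeta_0>0$ such that, if \eqref{eq:rule} holds with $\zeta\le\zeta_0$, then
\[
\frac1N\sum_ia_iv(X_i)\ge c\,\cG-C\zeta ,
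\]
with $c$ and $C$ independent of $\zeta$.
\end{proposition}
\begin{proof}
By rescaling $\kappa$, we may assume that $F=\rho$. Let $\rho_r=Q^2\rho$. Since $\rho$ is Lipschitz, the kernel bounds give $\|Q\rho-\rho\|_\infty\le Cr$. Hence $\rho_r-\rho$ and $hA\rho_r=Q\rho-Q^2\rho$ are both $O(r)$ uniformly. The identity $\rho_r=P_r\rho_r+\int_0^rP_tA\rho_r\,dt$ then gives $\|\nabla\rho_r\|_\infty\le Cr^{-1/2}$. The function $f=1/\rho_r$ therefore satisfies
\[
|f\rho-1|\le Cr,\qquad r|\nabla f|+h|\Delta f|\le C\sqrt r .
\]
The product $y=fv$ lies in $\mathcal D(A)$, since both factors belong to the algebra $H^2(\Omega)$ and satisfy the Neumann condition. By \eqref{eq:dual} and $\int v\,dx=0$, the mean $\bar y=\int y\,d\mu$ equals
\[
\int v(f\rho-1)+\int fz^2-(2h\nabla f\cdot\nabla v+hv\Delta f,z).
\]
The last term is $O(\sqrt r)\|z\|^2$ by \eqref{eq:reg}. Thus, for small $r$,
\begin{equation}\label{eq:ybar}
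\bar y\ge c\|z\|^2-Cr\|v\|_1 .
\end{equation}

Set $y_i=y(X_i)$ and $\kappa_i=a_i\rho_r(X_i)\in[c,C]$. Then $s_i=1+y_i$ and $s^*=1+\vartheta$, where $\vartheta=0$ or $\vartheta=\bar y$. For small $r$ and any $c_1\in(0,\gamma\kappa/2]$, the rule \eqref{eq:rule} implies
\[
(\kappa_i-\kappa)(y_i-\vartheta)\ge c_1|y_i-\vartheta|-C\zeta(1+|\bar y|).
\]
The quantity to be estimated is
\[
I=\frac1N\sum_i\kappa_iy_i=\frac1N\sum_i(\kappa_i-\kappa)(y_i-\vartheta)+\kappa'\bar y ,
\]
where $\kappa'=\kappa$ for the first threshold and $\kappa'=\frac1N\sum_i\kappa_i$ for the second. Consequently,
\[
I\ge c_1\int|y|\,d\mu+\big[\kappa'\bar y-(c_1+C\zeta)|\bar y|\big]-C\zeta .
\]
If $c_1$ and $\zeta_0$ are small, the bracket equals $\kappa''\bar y$ for some $\kappa''\in[c,C]$. By \eqref{eq:ybar},
\[
I\ge c\int|v|\,d\mu+c\|z\|^2-Cr\|v\|_1-C\zeta .
\]
The result follows from \eqref{eq:sampv} when $r_0$ is small.
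\end{proof}

\begin{theorem}\label{thm:diff}
There is a time $T_0$, independent of $N$, $r$, $\zeta$, and the initial positions, such that under \eqref{eq:rule} with $\zeta\le\zeta_0$,
\[
\int_t^{t+1}\E\err(s)\,ds\le C\Big(\frac1n+\zeta\Big)\qquad\forall t\ge T_0 .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=1/n+\zeta$. By Lemma \ref{lem:energy} and Proposition \ref{prop:diss},
\begin{equation}\label{eq:lyap}
d\cE\le(-c\,\cG+C\varepsilon)\,dt+dM,\qquad d[M]\le C\varepsilon\cE\,dt .
\end{equation}
The process $R=\sqrt{\cE+\varepsilon}$ thus has drift at most $(-c\,\cG+C\varepsilon)/(2R)$, and its quadratic variation grows at rate at most $C\varepsilon$. If $R^2\ge2\varepsilon$, then $\cE\ge R^2/2$, and Lemma \ref{lem:basic}(c) bounds the drift by
\[
-\Psi(R)+C\varepsilon/R,\qquad\Psi(R)=c\max\{R^{2/3},R^{7/3}\}.
\]
Define $T_0=\int_0^\infty dR/\Psi(R)<\infty$. Let $\phi\ge0$ solve $\dot\phi=-\Psi(\phi)$ on $[t-T_0,t]$, starting from the largest possible value of $R$. Then $\phi(t)=0$.

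The process $Z=(R-\phi-\sqrt{2\varepsilon})_+$ vanishes at time $t-T_0$. Where $Z>0$, we have $\Psi(R)\ge\Psi(\phi)$ and $Z\le R$. By It\^o's formula, $Z^2$ has drift at most
\[
2Z\big(\Psi(\phi)-\Psi(R)+C\varepsilon/R\big)+C\varepsilon\le C\varepsilon .
\]
Hence $\E Z(t)^2\le CT_0\varepsilon$, and so $\E\,\cE(t)\le C\varepsilon$. Integrating \eqref{eq:lyap} over $[t,t+1]$ now gives $\int_t^{t+1}\E\,\cG\,ds\le C\varepsilon$. Finally, $\err\le C\cG$ by Lemma \ref{lem:basic}(b).
\end{proof}

\subsection{Advection-Based Coverage}

Here $a_i=a$ is constant and $H_i=0$. We need a version of \eqref{eq:sampv} for $\nabla u$ in which the coefficient of $\|z\|^2$ is small.

\begin{lemma}\label{lem:grad}
For each $\delta>0$, there are $C_\delta,r_\delta>0$, depending only on $\delta$, $\Omega$, and $F$, such that
\[
\|\nabla u\|_1\le C_\delta\int|\nabla u|\,d\mu+\delta\|z\|^2
\]
for all $r\le r_\delta$ and all finitely supported probability measures $\mu$.
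\end{lemma}
\begin{proof}
Elliptic regularity and \eqref{eq:reg} give $\|u\|_{H^2}+r\|u\|_{H^3}\le C\|z\|$. Apply Lemma \ref{lem:samp} to the components of $\pm\nabla u$, and use $\int_S|\nabla u|\le|S|^{5/6}\|\nabla u\|_6$. This gives
\begin{equation}\label{eq:grad0}
\|\nabla u\|_1\le C\int|\nabla u|\,d\mu+Cr\|z\|^2+C\|z\|^{8/3}.
\end{equation}
If the lemma is false, then there are $r_l\to0$ and measures $\mu_l$ whose potentials satisfy
\[
\|\nabla u_l\|_1>l\int|\nabla u_l|\,d\mu_l+\delta\|z_l\|^2 .
\]
Since $\|\nabla u_l\|_1\le C\|z_l\|$, the sequence $\|z_l\|$ is bounded and $\int|\nabla u_l|\,d\mu_l\to0$. By \eqref{eq:grad0}, $\|z_l\|$ is eventually bounded away from zero, and hence so is $\|\nabla u_l\|_1$.

Pass to a subsequence such that $z_l\rightharpoonup z$ in $L^2$. Since $Q\to I$ strongly, $u_l\to u=A^{-1}z$ in $H^1$, and $\nabla u\not\equiv0$. Let $f$ be a smooth vector field with compact support in $\Omega$. By \eqref{eq:dual},
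\[
\int f\cdot\nabla u_l\,d\mu_l=(f\cdot\nabla u_l,\rho+z_l)-r_l^2(\Delta(f\cdot\nabla u_l),z_l).
\]
The left side tends to zero, and the last term is $O(r_l)$. Therefore $(\rho+z)\nabla u=0$ almost everywhere. It follows that $z=-\rho<0$ a.e. on $\{\nabla u\ne0\}$, while $z=-\Delta u=0$ a.e. on $\{\nabla u=0\}$. This contradicts $\int z=0$.
\end{proof}

\begin{theorem}\label{thm:adv}
There is a constant $C_{\rm a}=C_{\rm a}(\Omega,F)$ such that, if $B\ge C_{\rm a}a$, then some admissible strategy with $a_i=a$ and $H_i=0$ satisfies
\[
\Ebar\err\le C\min\{n^{-1/2},(rn)^{-1}\}.
\]
\end{theorem}
\begin{proof}
Rescale time so that $a=1$. Set $b_i=-B\nabla u(X_i)/|\nabla u(X_i)|$, with $0/0=0$. Hold this value until the continuous process $\nabla u(X_i)$ has changed by $1/n$, and then update it. At all times,
\[
b_i\cdot\nabla u(X_i)\le-B|\nabla u(X_i)|+2B/n .
\]
Since $\int v\,d\mu=\|z\|^2+(\nabla u,\nabla\rho)$, Lemma \ref{lem:energy} bounds the drift of $\cE/2$ by
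\[
-\|z\|^2+\|\nabla\rho\|_\infty\|\nabla u\|_1-B\int|\nabla u|\,d\mu+C/n .
\]
Let $L=1+\|\nabla\rho\|_\infty$, $\delta=1/(2L)$, and $C_{\rm a}=LC_\delta$. By Lemma \ref{lem:grad}, the drift is at most $-\frac12\|z\|^2-\|\nabla u\|_1+C/n$. Hence $\Ebar\|z\|^2+\Ebar\|\nabla u\|_1\le C/n$. Lemma \ref{lem:basic}(b) and $\|v\|_1\le\|z\|$ complete the proof.
\end{proof}

\subsection{Reaction-Based Coverage}

Here $a_i=a$ is constant and $b_i=0$. We again rescale time so that $a=1$. Stopping an agent does not change $\mu_t$, but only its subsequent evolution. We therefore use two feedback loops. The inner loop makes the passive agents track a slowly varying reference density, and the outer loop chooses that reference.

Let $\alpha=\frac1N\sum_iY_i\delta_{X_i}$ and $\pi=\mu-\alpha$ be the active and passive parts of the swarm. Put $m=\frac12\min\rho$ and $\bar\rho=\max\rho$.

\begin{proposition}\label{prop:track}
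There is a constant $C_{\rm r}=C_{\rm r}(\Omega,F)\ge1$ with the following property. Suppose that $2C_{\rm r}k\le1$. Let $\xi(t,x)$ be a causal functional of the swarm's history that is Lipschitz in $t$, with
\begin{equation}\label{eq:ref}
|\xi|\le m/2,\qquad|\dot\xi|\le km/4 .
\end{equation}
Then there are inputs $H_i\in\{0,C_{\rm r}k\}$ for which the tracking error $\omega=\pi-(\rho-m+\xi)$ satisfies
\[
\Ebar\|Q^2\omega\|_1+\Ebar\|Q\omega\|^2\le C/n .
\]
\end{proposition}
\begin{proof}
The reference $\pi^*=\rho-m+\xi$ takes values in $[m/2,\bar\rho]$. With $\Lambda=4\bar\rho/m$, define
\[
w=Q^2\omega+\Lambda\hat\omega_0,\qquad V=\int w\,d\omega=\|Q\omega\|^2+\Lambda\hat\omega_0^2 .
\]
Set $H_i=C_{\rm r}k$ if $w(X_i)<0$ and $H_i=0$ otherwise, using left limits in time. The rates are bounded and causal, so the process can be constructed from one switch to the next.

We first bound $\alpha$ from below. If $\alpha(\bar\Omega)\le m/4$, then $\hat\omega_0\ge m/4$. Since $Q^2\omega\ge-\bar\rho$, we then have $w\ge0$ everywhere, and no agent stops. Thus $\alpha(\bar\Omega)\ge m/4-1/N\ge m/8$ at all times, because $N\ge r_0^{-d}$. The nonnegative measure
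\[
\beta=\frac1N\sum_i\big[(1-H_i)Y_i+k(1-Y_i)\big]\delta_{X_i}
\]
therefore has mass at least $m/16$. By It\^o's formula,
\[
d\hat\alpha_j=-(1+\lambda_j)\hat\alpha_j\,dt+\hat\beta_j\,dt+dL_j,
\]
where $L_j$ is a martingale with
\[
d\langle L_j\rangle\le\frac2{N^2}\sum_i\big(|\nabla\varphi_j|^2+\varphi_j^2\big)(X_i)\,dt .
\]
Hence
\[
\alpha_t=e^{-t}P_t\alpha_0+\int_0^te^{-(t-s)}P_{t-s}\beta_s\,ds+\nu_t,
\]
where $\hat\nu_j(t)=\int_0^te^{-(1+\lambda_j)(t-s)}dL_j(s)$. Keeping only the part $s\in[t-2,t-1]$ of the integral, we see that $\alpha_t\ge\theta+\nu_t$ for $t\ge2$. The constant $\theta>0$ depends only on $\Omega$ and $m$. So \eqref{eq:minor} holds with $Q\nu_t$ in place of $z$. Moreover, $\int_0^T\E\hat\nu_j^2\,dt\le\E\langle L_j\rangle_T/(1+\lambda_j)$, and Lemma \ref{lem:basic}(a) gives
\begin{equation}\label{eq:nu}
\Ebar\|Q\nu\|^2\le C/n .
\end{equation}

We now compute the drift of $V$. The measure $\pi$ changes only at switches. A switch of agent $i$ changes $V$ by $\pm2w(X_i)/N+(K(X_i,X_i)+\Lambda)/N^2$, with the plus sign for a stop. Since $\int w\,d\pi=V+(w,\pi^*)$, the drift of $V/2$ is at most
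\[
-C_{\rm r}k\int w_-\,d\alpha-kV-(w,k\pi^*+\dot\xi)+C/n .
\]
By \eqref{eq:ref}, $km/4\le k\pi^*+\dot\xi\le2k\bar\rho$, so
\[
-(w,k\pi^*+\dot\xi)\le-\frac{km}4\|w\|_1+3k\bar\rho\int_\Omega w_-\,dx .
\]
Apply Lemma \ref{lem:samp} to $-w$ with $\delta=m/(24\bar\rho)$. Since $\|w\|+h\|\nabla^2w\|\le C\sqrt V$, we get
\[
\int_\Omega w_-\,dx\le C_2\int w_-\,d\alpha+\delta\|w\|_1+C_2\sqrt V\|Q\nu\|
\]
for $t\ge2$, where $C_2\ge1$ depends only on $\Omega$ and $F$. Choose $C_{\rm r}=3\bar\rho C_2$. For $t\ge2$, the drift of $V/2$ is then at most
\[
-\frac k2V-\frac{km}8\|w\|_1+C\|Q\nu\|^2+\frac Cn .
\]
Since $V$ is bounded, \eqref{eq:nu} gives $\Ebar V+\Ebar\|w\|_1\le C/n$. Finally, $\int w\,dx=(1+\Lambda)\hat\omega_0$, so $\|Q^2\omega\|_1\le2\|w\|_1$.
\end{proof}

\begin{theorem}\label{thm:reac}
If $a\ge2C_{\rm r}k$ and $\bar H\ge C_{\rm r}k$, then some admissible strategy with $a_i=a$ and $b_i=0$ satisfies
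\[
\Ebar\err\le C\min\{n^{-1/2},(rn)^{-2/3}\}.
\]
\end{theorem}
\begin{proof}
Take $a=1$. For a time-dependent measure $f$, define
\[
(\cK f)_t=\int_0^tAP_{t-s}f_s\,ds ,
\]
understood coefficient by coefficient in the basis $(\varphi_j)$. Let $\tau=(h/n)^{1/3}$ and $0\le\epsilon\le km\tau/8$. We define a virtual error $\tilde\eta$, a virtual input $\sigma$, and the reference $\xi$ by
\begin{gather*}
\tilde\eta=\eta-\cK(\pi-\rho+m)+\cK\sigma,\qquad\tilde v=Q^2\tilde\eta,\\
\sigma=-\epsilon\operatorname{sat}(N\tilde v),\qquad\tau\dot\xi+\xi=\sigma,\qquad\xi(0)=0,
\end{gather*}
where $\operatorname{sat}$ denotes truncation to $[-1,1]$. The operator $AQ$ is bounded on $L^2$, so $\tilde v$ solves a Volterra equation in $L^2$ with a Lipschitz nonlinearity. It is thus uniquely and causally determined by the history of the swarm. Since $|\xi|\le\epsilon$ and $|\dot\xi|\le2\epsilon/\tau$, condition \eqref{eq:ref} holds. We use the inputs of Proposition \ref{prop:track}.

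Only active agents move, so $d\hat\eta_j=-\lambda_j\hat\alpha_j\,dt+dM_j$, where
\[
dM_j=\frac{\sqrt2}N\sum_iY_i\nabla\varphi_j(X_i)\cdot dW_i .
\]
We have $\alpha=\eta+m-(\pi-\rho+m)$. The coefficients $x_j$ of $\tilde\eta$ therefore satisfy $x_0=0$ and
\[
dx_j=-\lambda_j(x_j-\hat\sigma_j)\,dt+dM_j .
\]
Apply It\^o's formula to partial sums of $\sum_{j\ge1}g_jx_j^2/\lambda_j$, take expectations, and pass to the limit. By Lemma \ref{lem:basic}(a),
\[
2\,\E\int_0^T\big[\|Q\tilde\eta\|^2-(\tilde v,\sigma)\big]dt\le\E\,\cE(0)+CT/n .
\]
Since $-(\tilde v,\sigma)\ge\epsilon\|\tilde v\|_1-\epsilon/N$, it follows that
\begin{equation}\label{eq:virt}
\Ebar\|Q\tilde\eta\|^2+\epsilon\,\Ebar\|\tilde v\|_1\le C/n .
\end{equation}
Because $\pi-\rho+m=\xi+\omega$, the true and virtual errors are related by
\begin{equation}\label{eq:split}
\eta=\tilde\eta+\cK\omega-\tau\cK\dot\xi .
\end{equation}

First take $\epsilon=0$, so that $\xi=0$. On each coefficient, $\cK$ is a contraction of $L^2(0,T)$. Thus \eqref{eq:virt}, \eqref{eq:split}, and Proposition \ref{prop:track} give $\Ebar\|z\|^2\le C/n$, and hence $\Ebar\err\le Cn^{-1/2}$.

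Next take $\epsilon=km\tau/8$. As in Lemma \ref{lem:basic}(b), $\|P_h\tilde\eta\|_1\le C\|\tilde v\|_1$. The kernel bounds give
\[
\int_0^\infty\|A(1+hA)^2P_{h+s}\|_{L^1\to L^1}\,ds\le C\log(1/h),
\]
so $\Ebar\|P_h\cK\omega\|_1\le C\log(1/h)/n$. Integration by parts gives
\[
P_h(\cK\dot\xi)_t=AP_h\xi_t-\int_0^tA^2P_{h+t-s}\xi_s\,ds ,
\]
which is bounded uniformly by $C\epsilon/h$. Combining these estimates with \eqref{eq:virt} and \eqref{eq:split}, we obtain
\[
\Ebar\err\le C\Big(\frac1{\tau n}+\frac{\log(1/h)}n+\frac{\tau^2}h\Big)\le C(rn)^{-2/3}.
\]
We use the better of the two choices of $\epsilon$.
\end{proof}

\subsection{Comparison of the Strategies}

We can now give the solution of Problem \ref{pr:opt}.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a box or a smooth bounded connected domain, and let $F$ be positive and Lipschitz on $\bar\Omega$. Fix $k$ and the bounds in \eqref{eq:bounds}. The following hold uniformly for $r\le r_0$, $n=Nr^d\ge1$, and all initial positions.
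\begin{enumerate}
\item[(i)] (Diffusion) If $a_+/a_->\max F/\min F$, then
\[
J\asymp n^{-1},
\]
for any $B,\bar H\ge0$.
\item[(ii)] (Advection) If $a_-=a_+=a$ and $B\ge C_{\rm a}a$, then
\[
J\asymp\min\{n^{-1/2},(rn)^{-1}\},
\]
for any $\bar H\ge0$.
\item[(iii)] (Reaction) If $a_-=a_+=a\ge2C_{\rm r}k$, $B=0$, and $\bar H\ge C_{\rm r}k$, then
\[
J\asymp\min\{n^{-1/2},(rn)^{-2/3}\}.
\]
\end{enumerate}
The constants $C_{\rm a}$ and $C_{\rm r}$ depend only on $\Omega$ and $F$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:diff} with $a_i=a_\pm$ and $\zeta=\zeta_0/n$, Theorem \ref{thm:adv}, and Theorem \ref{thm:reac}. The lower bounds follow from Theorem \ref{thm:lower}. In case (i), each term of the minimum there is at least $c/n$. In case (ii), the term $(rn)^{-2/3}$ is at least $(rn)^{-1}$ if $rn\ge1$, and at least $n^{-1/2}$ otherwise. In case (iii), the middle term is infinite.
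\end{proof}

\begin{remark}
Suppose that a planar swarm must keep its error comparable to the bias bound $O(r)$. By Theorem \ref{thm:main}, this takes on the order of $r^{-3}$ agents under diffusion control. Under advection or reaction control, even if centralized, it takes on the order of $r^{-4}$ agents, which is the same as with no cooperation.
\end{remark}

\subsection{Field Estimation}

Suppose now that the agents read the field only at their own positions, as in \cite{eab}. They replace the denominator of \eqref{eq:ratio} by $F(X_i)$. An observer who sees the whole domain records one snapshot of the unlabeled agents and estimates $\rho$ by the smoothed swarm density.

\begin{corollary}\label{cor:est}
Let $N$ be large and $r=N^{-1/(d+1)}$, and let the agents obey \eqref{eq:rule} with pointwise readings and tolerance $r$. Let the snapshot time $T$ be independent of the swarm and uniform on $[t,t+1]$, where $t\ge T_0$. Then
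\[
\E\|P_h\mu_T-\rho\|_1\le CN^{-1/(d+1)} .
\]
\end{corollary}
\begin{proof}
Since $Q^2F/F=1+O(r)$, pointwise readings change each $s_i$ and the threshold by a factor $1+O(r)$. The original rule \eqref{eq:rule} therefore holds with $\zeta=Cr$. Theorem \ref{thm:diff} and $\|P_h\rho-\rho\|_1\le Cr$ bound the error by $C(1/n+r)$, and $1/n=r$.
\end{proof}

\begin{remark}
For $N$ independent samples from a Lipschitz density, the minimax $L^1$ error has order $N^{-1/(d+2)}$ \cite{devroye}. Hence no estimator attains the rate in Corollary \ref{cor:est}, uniformly over such fields, from a snapshot of a non-cooperating swarm in equilibrium. Unlike the estimation method of \cite{eab}, the corollary requires observation of the entire domain.
\end{remark}

\section{CONCLUSIONS}

We have determined, up to constant factors, the smallest error with which a finite diffusing swarm can cover a positive Lipschitz field in dimension at most three, under bounded diffusion, advection, and reaction inputs that satisfy the conditions of Theorem \ref{thm:main}. The three inputs lead to three different rates. Diffusion is the most effective, and its rate is attained by a threshold rule on local crowding, in a time that does not grow with the size of the swarm.

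Several questions remain open. Our strategies for advection and reaction are centralized, and we do not know whether local rules attain the same rates. We have not optimized the constants $C_{\rm a}$ and $C_{\rm r}$, nor treated restart rates that are large relative to the diffusivity. The diffusion rule assumes that agents sense and respond continuously. Theorem \ref{thm:diff} accounts for bounded relative measurement errors, and it would be useful to quantify the effects of delay and of the physical size of the robots as well.

\end{document}
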